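# NECESSARY AND SUFFICIENT CONDITIONS FOR ERROR EXPANSIONS OF HERMITE AND LAGUERRE DENSITY ESTIMATORS ON THE POSITIVE HALF LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall (1980) expanded the mean integrated square error of the even and odd Hermite series estimators of a density on $(0,\infty)$, assuming smoothness and a finite fifth moment. For an arbitrary square integrable density we relate this error to two tail integrals, those of the squared density and of its squared cosine or sine transform. They give necessary and sufficient conditions for each polynomial rate of convergence, and for an expansion of Hall's type, with a regularly varying bias term of negative index, to hold in all units of measurement. When their sum is regularly varying with index $-\beta<0$ and $\beta\ne2$, we determine exactly when it is asymptotic to the integrated squared bias. The results extend to Laguerre series under a negative moment condition.

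*AMS subject classification:* Primary 62G07; secondary 42C10.
*Key words:* Density estimate, Hermite series, Laguerre series, mean integrated square error, regular variation.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $(0,\infty)$. Hall [8] studied the estimators of $f$ formed from the first $m+1$ even, or odd, Hermite functions. His main theorem states that their mean integrated square error is

$$(2/n\pi)m^{1/2}+Km^{-k-1/2}+o(n^{-1}m^{1/2}+m^{-k-1/2})\tag{1.1}$$

as $m$ and $n\to\infty$. There are three cases: $k=0$ and $K=f(0)^2/\pi$ for the odd series; $k=1$ and $K=f'(0)^2/(12\pi)$ for the even series; and $k=2$ and $K=f''(0)^2/(80\pi)$ for the odd series when $f(0)=0$. The density must be bounded, have $k+1$ bounded derivatives and a finite fifth moment, and satisfy a weighted integrability condition.

On the whole line, rates of convergence were obtained by Schwartz [17], Walter [19], Greblicki and Pawlak [7] and Liebscher [14], the last of whom also considered discontinuous densities. For rates over Sobolev–Hermite and Sobolev–Laguerre classes, and the order $m^{1/2}/n$ of the variance, see Belomestny, Comte and Genon-Catalot [1] and Comte and Genon-Catalot [4]. It is known that a slowly decreasing tail can govern the error of a Hermite series (see Boyd [3] and Hall [9]). Zhang, Liu and Xiang [20] give orders of magnitude for coefficients of functions with algebraic and logarithmic singularities.

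The work closest to ours is that of Hu and Yu [10], [11], to whom we owe the idea of describing the bias by a tail of the function together with a tail of its transform. They prove upper bounds, with unspecified constant factors and with the tails cut off inside the range which the series resolves. Such bounds do not give the constant in (1.1), or a converse. We obtain asymptotic equalities, and conditions which are necessary as well as sufficient.

Section 2 treats the Hermite series. The only standing assumption is that $\int f^2<\infty$, without which the error is infinite. Theorem 1 characterizes polynomial rates of convergence, and expansions like (1.1) with a regularly varying bias term. Theorem 2 gives an expansion with a third term, due to the tail of $f$, and a condition for it which is necessary and sufficient except at one index. Theorem 3 makes these results explicit for densities with a derivative of bounded variation, and contains Hall's theorem. Section 3 transfers the theory to Laguerre series. We do not give expansions for biases which decrease faster than every power of $m$.

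Our proofs use no asymptotic formulae for the polynomials. Instead we associate with the high order coefficients a limiting joint distribution of position and frequency. This device is adapted from the defect measures of Gérard [6] and the Wigner measures of Lions and Paul [15], normalized as in multivariate regular variation (Resnick [16]). The moment calculation for slowly varying band matrices goes back to Kac, Murdock and Szegő [12].

## 2. The even and odd Hermite estimators

Let $h_j$ be the orthonormal Hermite functions on $(-\infty,\infty)$. The even and odd estimators are

$$\hat f_{n1}(x;m)=\frac2n\sum_{j=0}^m\sum_{i=1}^nh_{2j}(X_i)h_{2j}(x),\qquad \hat f_{n2}(x;m)=\frac2n\sum_{j=0}^m\sum_{i=1}^nh_{2j+1}(X_i)h_{2j+1}(x).$$

(The factor 2 is missing from the definition displayed in [8], but is used in the calculations there.) Fix either estimator, call it $\hat f_n$, and put

$$M(n,m)=\int_0^\infty \mathrm E[\hat f_n(x;m)-f(x)]^2dx .$$

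For $g\in L^2=L^2(0,\infty)$ let $Hg(u)$ be the transform $(2/\pi)^{1/2}\int_0^\infty g(x)\cos(ux)\,dx$ in the even case, and the corresponding sine transform in the odd case. Define

$$\Phi_g(T)=\int_T^\infty [Hg(u)]^2du,\qquad \Psi_g(T)=\int_T^\infty g(x)^2dx,$$

and omit the subscript when $g=f$. Throughout, $\beta>0$, and $\rho$ is a positive measurable function with $\rho(tT)/\rho(T)\to t^{-\beta}$ as $T\to\infty$ for each $t>0$. In expansions of $M(n,m)$ no relation is imposed between $m$ and $n$.

**THEOREM 1.** *Let $f$ be any square integrable density on $(0,\infty)$.*

(i) *As $m\to\infty$, $\;n\int_0^\infty\operatorname{var}[\hat f_n(x;m)]dx\sim(2/\pi)m^{1/2}$.*

(ii) *$\inf_mM(n,m)=O(n^{-\beta/(\beta+1)})$ if and only if $\Phi(T)+\Psi(T)=O(T^{-\beta})$.*

(iii) *Let $c\ge0$. Any two of the following statements imply the third:*

$$M(n,m)=(2/n\pi)m^{1/2}+c\rho(2m^{1/2})+o\big(n^{-1}m^{1/2}+\rho(m^{1/2})\big)\quad\text{as } m,n\to\infty,\tag{2.1}$$

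$$\Phi(T)=[c+o(1)]\rho(T),\tag{2.2}$$

$$\Psi(T)=o(\rho(T)).\tag{2.3}$$

(iv) *Let $\lambda>0$, $\lambda\neq1$. Then (2.2) and (2.3) both hold if and only if (2.1) holds for $f$ and also, with $c\lambda^{-1-\beta}$ in place of $c$, for the density of $\lambda X_1$.*

The factor $\lambda^{-1-\beta}$ is the one acquired by the constant in (2.2), and by $K$ in (1.1) with $\beta=2k+1$, under a change of units. Thus an expansion which is valid in two units of measurement is valid in all, and this happens precisely when (2.2) and (2.3) hold.

If (2.1) holds with $\rho(T)=T^{-\beta}$ and $c>0$, then

$$\inf_mM(n,m)\sim(1+\beta^{-1})(\beta c)^{1/(\beta+1)}(\pi n)^{-\beta/(\beta+1)} .$$

Consider for example the gamma density $x^\gamma e^{-x}/\Gamma(\gamma+1)$ with $\gamma>-1/2$, whose characteristic function is $(1-iu)^{-\gamma-1}$. Conditions (2.2) and (2.3) hold with $\rho(T)=T^{-2\gamma-1}$. The constant is $c=2\sin^2(\pi\gamma/2)/[\pi(2\gamma+1)]$ for the even series, and the sine becomes a cosine for the odd series. For non-integer $\gamma$, the ratio of the minimum errors of $\hat f_{n1}$ and $\hat f_{n2}$ therefore tends to $|\tan(\pi\gamma/2)|^{1/(\gamma+1)}$. In particular the even series is the better one for $0<\gamma<1/2$, although $f(0)=0$.

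When (2.3) fails, the tail of $f$ contributes to the leading term.

**THEOREM 2.** *Let $f$ be a square integrable density with $\Phi(T)+\Psi(T)\sim\rho(T)$. If*

$$f=g_1+g_2\quad\text{for some } g_1,g_2\in L^2\text{ with }\ \Psi_{g_1}(T)+\Phi_{g_2}(T)=o(\rho(T)),\tag{2.4}$$

*then as $m$ and $n\to\infty$,*

$$M(n,m)\sim(2/n\pi)m^{1/2}+\Phi(2m^{1/2})+\Psi(2m^{1/2}).\tag{2.5}$$

*Conversely, if $\beta\ne2$ then (2.5) implies (2.4).*

Condition (2.4) asks that $f$ be the sum of a short-tailed function and a smooth function. It can fail, as we show after the proof. In the following situation it holds automatically. Let $f^*$ be the even or odd extension of $f$ to the real line, according to the series used.

**THEOREM 3.** *Let $f$ be a square integrable density and $k\ge0$ an integer. Suppose the $k$th distributional derivative of $f^*$ is a function of bounded variation on the real line. Let $\Delta$ be the sum of the squares of its jumps, and put $K=\Delta/[4^{k+1}(2k+1)\pi]$.*

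(i) *The expansion (1.1) holds if and only if $\Psi(T)=o(T^{-2k-1})$.*

(ii) *It holds with $K$ computed from the jump at the origin alone if and only if there are no other jumps and $\Psi(T)=o(T^{-2k-1})$.*

(iii) *If $\Delta>0$ and $\Psi$ is regularly varying with negative index, then*

$$M(n,m)\sim(2/n\pi)m^{1/2}+Km^{-k-1/2}+\int_{2m^{1/2}}^\infty f(x)^2dx .$$

In Hall's three cases the jump at the origin is $2f^{(k)}(0)$, which gives his three constants. We check after the proof that his hypotheses imply ours.

To see how much is gained, apply the even series to $f(x)=(r-1)(1+x)^{-r}$, $r>1$. A finite fifth moment requires $r>6$, but (1.1) holds if and only if $r>2$. At $r=2$ the constant $f'(0)^2/(12\pi)$ must be multiplied by $1+\pi/8$. For $r<2$ the tail term dominates the bias, and the best rate is $n^{-(2r-1)/(2r)}$.

**PROOF OF THEOREM 1.** With Section 3 in view we work with a general parameter $\alpha>-1$. Put $\kappa_j=\kappa_j^{(\alpha)}=\Gamma(j+\alpha+1)/j!$ and

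$$l_j(x)=\kappa_j^{-1/2}L_j^{(\alpha)}(x)x^{\alpha/2}e^{-x/2},\qquad e_j(x)=(2x)^{1/2}l_j(x^2),$$

where the $L_j^{(\alpha)}$ are the Laguerre polynomials. We use the following classical facts (see [18], Chapter V, and [5], Chapter VIII).

Both systems are orthonormal bases of $L^2$. For $\alpha=-1/2$ and $\alpha=1/2$ the function $(-1)^je_j$ equals $2^{1/2}h_{2j}$ and $2^{1/2}h_{2j+1}$, respectively. The Hankel transform

$$Hg(u)=\int_0^\infty(ux)^{1/2}J_\alpha(ux)g(x)dx$$

is unitary and satisfies $He_j=(-1)^je_j$. It is the cosine transform for $\alpha=-1/2$ and the sine transform for $\alpha=1/2$, and we use it to define $\Phi_g$ for every $\alpha$.

Let $Q$ be multiplication by $x^2$ and $P=HQH$. With $N_j=4j+2\alpha+2$ and $d_j=[j(j+\alpha)]^{1/2}$, the three-term recurrence gives

$$Qe_j=\tfrac12N_je_j-d_je_{j-1}-d_{j+1}e_{j+1},\qquad Pe_j=\tfrac12N_je_j+d_je_{j-1}+d_{j+1}e_{j+1}.\tag{2.6}$$

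Let $N$ be the self-adjoint operator with $Ne_j=N_je_j$. Call a self-adjoint operator $S$ *admissible*, with weights $q,p\ge0$ not both zero, if $Se_j=(qQ+pP)e_j$ for every $j$. Thus $Q$, $P$ and $N$ are admissible.

For a real $g=\sum a_je_j\in L^2$ write

$$R_S(T)=\|1_{(T^2,\infty)}(S)g\|^2 .$$

Then $R_Q=\Psi_g$ and $R_P=\Phi_g$, while $R_N(T)$ equals

$$B_g(T)=\sum_{j:\,N_j>T^2}a_j^2 .$$

**LEMMA 1.** *If $\alpha=\pm1/2$ then $\sum_0^m\mathrm E[e_j(X_1)^2]\sim(2/\pi)m^{1/2}$. If $\alpha>-1$ and $\mathrm E(X_1^{\min(\alpha,-1/2)})<\infty$ then $\sum_0^m\mathrm E[l_j(X_1)^2]\sim\pi^{-1}m^{1/2}\mathrm E(X_1^{-1/2})$.*

PROOF. Let $1/2\le s<1$ and $w=2xs^{1/2}/(1-s)$, so that $w\ge x$. The Hille–Hardy formula ([18], Theorem 5.1) may be written as

$$(1-s)^{1/2}\sum_0^\infty s^jl_j(x)^2=s^{-\alpha/2-1/4}(2x)^{-1/2}\exp\Big[-x\frac{1-s^{1/2}}{1+s^{1/2}}\Big]\,w^{1/2}e^{-w}I_\alpha(w).$$

The function $w^{1/2}e^{-w}I_\alpha(w)$ tends to $(2\pi)^{-1/2}$ as $w\to\infty$, and is $O(w^{\alpha+1/2})$ as $w\to0$. Hence the left side tends to $(4\pi x)^{-1/2}$ as $s\to1$, and is dominated by $C(x^{-1/2}+x^{\min(\alpha,-1/2)})$. In particular, for $\alpha=\pm1/2$, the sum $(1-s)^{1/2}\sum s^je_j(x)^2$ tends boundedly to $\pi^{-1/2}$.

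Now take expectations and apply Karamata's Tauberian theorem ([2], Corollary 1.7.3): if $v_j\ge0$ and $(1-s)^{1/2}\sum v_js^j\to A$, then $m^{-1/2}\sum_0^mv_j\to2A\pi^{-1/2}$. ∎

**LEMMA 2.** (a) *For each admissible $S$ there is a $\delta>0$ such that, for large $T$,*

$$\|1_{(T^2,\infty)}(S)v\|\le e^{-\delta T^2}\|v\|\quad\text{for all } v\in\operatorname{span}\{e_j:N_j\le\delta T^2\}.$$

(b) *$B_g=O(\rho)$ if and only if $\Phi_g+\Psi_g=O(\rho)$.*

PROOF. By (2.6), $S$ is tridiagonal with entries $O(j+1)$. Therefore $\|S^kv\|\le[C(m+k)]^k\|v\|$ for $v$ in the span of $e_0,\dots,e_m$. Take $m=\lfloor\delta T^2\rfloor$ and $k=\lceil\delta T^2\rceil$, where $3C\delta\le e^{-1}$. The left side in (a) is at most $T^{-2k}\|S^kv\|\le e^{-k}\|v\|$, which proves (a). It follows that

$$R_S(T)^{1/2}\le B_g(\delta^{1/2}T)^{1/2}+e^{-\delta T^2}\|g\|,$$

and this gives the "only if" part of (b).

For the converse put $b_j=\kappa_j^{-1/2}a_j$, and let $V$ be the shift $(Vb)_j=b_{j+1}$. Write $\|b\|_T^2=\sum_{N_j>T^2}\kappa_jb_j^2$, so that $\|b\|_T^2=B_g(T)$. Since $\kappa_j/\kappa_{j+1}$ is bounded, $V$ is bounded in these seminorms, uniformly in $T$.

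Suppose for the moment that $x^kg\in L^2$. The identity

$$xL_j^{(\alpha+1)}(x)=(j+\alpha+1)L_j^{(\alpha)}(x)-(j+1)L_{j+1}^{(\alpha)}(x)$$

shows that passing from $(g,\alpha)$ to $(xg,\alpha+1)$ replaces $b$ by $(1-V)b$. Apply this $k$ times. By Parseval's equality and the inequality $\kappa_j^{(\alpha+k)}\ge(N_j/4)^k\kappa_j^{(\alpha)}$,

$$\int_0^\infty x^{2k}g^2dx=\sum_j\kappa_j^{(\alpha+k)}[(1-V)^kb]_j^2\ge(T^2/4)^k\|(1-V)^kb\|_T^2 .$$

For general $g$, apply this bound to $g1_{(0,T]}$ and the boundedness of $V$ to $g1_{(T,\infty)}$. Fixing $k>\beta/2$, we obtain

$$\|(1-V)^kb\|_T^2\le CT^{-2k}\int_0^Tx^{2k-1}\Psi_g(x)dx+C\Psi_g(T)=O(\rho(T)),$$

since $\int^Tx^{2k-1}\rho(x)dx\sim T^{2k}\rho(T)/(2k-\beta)$ ([2], Proposition 1.5.8).

Replacing $g$ by $Hg$ changes $b_j$ to $(-1)^jb_j$, so that also $\|(1+V)^kb\|_T^2=O(\rho(T))$. Finally, there are polynomials $p_1$ and $p_2$ with $p_1(V)(1-V)^k+p_2(V)(1+V)^k=1$. Hence $\|b\|_T^2=O(\rho(T))$. ∎

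We now define the limiting distribution of position and frequency. Suppose $B_g=O(\rho)$, and put $s_j=N_j/T^2$ and $\ell=\lfloor T\rfloor$. Let $\nu_T$ be the measure in $(s,\theta)\in(0,\infty)\times(\mathbb R/2\pi\mathbb Z)$ which places on each circle $s=s_j$ the density

$$[2\pi\ell\rho(T)]^{-1}\Big|\sum_{r=1}^\ell a_{j+r}e^{ir\theta}\Big|^2 .$$

Then $\nu_T(s>t)\le B_g(t^{1/2}T)/\rho(T)$. So every sequence $T\to\infty$ has a subsequence along which $\nu_T$ converges vaguely to a measure $\nu$, and $\nu(s>t)\le Ct^{-\beta/2}$.

Let $\mu$ be the image of $\nu$ under the map

$$y=s\sin^2(\theta/2),\qquad z=s\cos^2(\theta/2).$$

We call $\mu$ a *limit measure* of $g$. The variables $y$ and $z$ play the parts of squared position and squared frequency, and $y+z=s$.

Along the subsequence, for each integer $r$ and each continuous $u$ with compact support in $(0,\infty)$,

$$\rho(T)^{-1}\sum_ju(s_j)a_ja_{j+r}\to\int u(s)e^{ir\theta}d\nu .\tag{2.7}$$

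Indeed, $\int ue^{ir\theta}d\nu_T$ is $\ell^{-1}$ times a sum of $\ell-|r|$ terms of the form $\rho(T)^{-1}\sum_ju(s_{j-h})a_ja_{j+r}$, with $1\le h\le\ell$. We may replace $s_{j-h}$ by $s_j$, because $u$ is uniformly continuous, $\ell/T^2\to0$ and $B_g=O(\rho)$.

**LEMMA 3.** *Suppose $B_g=O(\rho)$ and let $S$ be admissible. Along a sequence which defines the limit measure $\mu$,*

$$R_S(t^{1/2}T)/\rho(T)\to\mu(qy+pz>t)$$

*for every $t>0$ with $\mu(qy+pz=t)=0$. Consequently $R_S=[c+o(1)]\rho$ if and only if every limit measure satisfies*

$$\mu(qy+pz>t)=ct^{-\beta/2}\quad\text{for all } t>0 .$$

PROOF. Let $0<\eta<1$. Choose $u$ as in (2.7), with $0\le u\le1$ and $u=1$ on $[\eta,\eta^{-1}]$, and put $v=\sum u(s_j)a_je_j$.

By (2.6), the $j$th row of $T^{-2}S$ has diagonal entry $(p+q)s_j/2$ and neighbouring entries $(p-q)s_j/4+o(1)$. Apart from the $o(1)$, these are the Fourier coefficients in $\theta$ of $qy+pz$ at $s=s_j$. For fixed $k$, the $j$th row of $(T^{-2}S)^k$ therefore has at most $2k+1$ nonzero entries, and these differ by $o(1)$ from the Fourier coefficients of $(qy+pz)^k$. The error is uniform for $s_j$ in compact subsets of $(0,\infty)$. Hence by (2.7),

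$$\rho(T)^{-1}\langle v,(T^{-2}S)^kv\rangle\to\int(qy+pz)^k\,u(y+z)^2d\mu,\qquad k=0,1,\dots.$$

The left side is the $k$th moment of the spectral measure of $T^{-2}S$ at $v$, divided by $\rho(T)$. The right side is the $k$th moment of a compactly supported measure. The method of moments gives weak convergence, and so

$$\rho(T)^{-1}\|1_{(tT^2,\infty)}(S)v\|^2\to\int_{qy+pz>t}u(y+z)^2d\mu .\tag{2.8}$$

Write $g-v=v_1+v_2$, where $v_1$ contains the terms with $s_j<\eta$ and $v_2$ those with $s_j>\eta^{-1}$. If $\eta\le\delta t$, Lemma 2(a) shows that $\|1_{(tT^2,\infty)}(S)v_1\|^2=o(\rho(T))$. Also

$$\limsup\|v_2\|^2/\rho(T)\le\limsup B_g(\eta^{-1/2}T)/\rho(T)\le C\eta^{\beta/2}.$$

As $\eta\to0$ the right side of (2.8) tends to $\mu(qy+pz>t)$, which is finite. The first assertion follows by the triangle inequality.

If $R_S=[c+o(1)]\rho$, the stated identity now holds for all but countably many $t$, and so for all $t$ by right continuity. Conversely, if the identity holds for every limit measure, take $t=1$ in the first assertion and argue by subsequences. ∎

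We can now prove the theorem. Take $g=f$ and $\alpha=\mp1/2$. We have

$$M(n,m)=n^{-1}\sum_0^m\{\mathrm E[e_j(X_1)^2]-a_j^2\}+B_f(N_m^{1/2}),\tag{2.9}$$

where the first term is the integrated variance. Since $\sum a_j^2<\infty$, part (i) follows from Lemma 1.

If $\Phi+\Psi=O(T^{-\beta})$, Lemma 2(b) and a choice of $m$ of order $n^{2/(\beta+1)}$ give the rate in (ii). Conversely, suppose $M(n,m_n)=O(n^{-\beta/(\beta+1)})$. Then $m_n=O(n^{2/(\beta+1)})$ by (i). As $B_f$ is nonincreasing, $B_f(Cn^{1/(\beta+1)})=O(n^{-\beta/(\beta+1)})$ for some $C$. Thus $B_f=O(T^{-\beta})$, and Lemma 2(b) completes the proof of (ii).

Next, $N_m^{1/2}\sim2m^{1/2}$, the function $B_f$ is constant on $[N_m^{1/2},N_{m+1}^{1/2})$, and $n$ may increase arbitrarily quickly with $m$. By (2.9) and (i), the expansion (2.1) is therefore equivalent to $B_f=[c+o(1)]\rho$.

Any two of (2.1)–(2.3) imply that $B_f=O(\rho)$, either directly or by Lemma 2(b). By Lemma 3 the three statements then say, respectively, that for every limit measure and all $t>0$,

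$$\mu(y+z>t)=ct^{-\beta/2},\qquad\mu(z>t)=ct^{-\beta/2},\qquad\mu(y>0)=0 .$$

Given the third, the first two are equivalent. Given the first two, $\mu(z\le t<y+z)=0$ for each rational $t>0$, and the union of these sets is $\{y>0\}$. This proves (iii).

For (iv), let $Ug(x)=\lambda^{-1/2}g(x/\lambda)$. Then $U^{-1}QU=\lambda^2Q$, and $U^{-1}PU=\lambda^{-2}P$ because $HU=U^{-1}H$. Taking inner products with the $e_j$ shows that $N=Q+P$ on the common domain of $Q$ and $P$, which contains each $Ue_j$. Hence $S=\lambda^2U^{-1}NU$ is admissible, with $q=\lambda^4$ and $p=1$.

The density of $\lambda X_1$ is $f_\lambda=\lambda^{-1/2}Uf$, and $B_{f_\lambda}(T)=\lambda^{-1}R_S(\lambda T)$. So the expansion for $f_\lambda$ is equivalent to $R_S=[c+o(1)]\rho$. When $B_f=O(\rho)$ this means that $\mu(\lambda^4y+z>t)=ct^{-\beta/2}$ for every limit measure.

This identity and (2.1) both follow from (2.2) and (2.3). Conversely, if both hold then the nested sets $\{y+z>t\}$ and $\{\lambda^4y+z>t\}$ have equal finite measure for every $t$. As before, $\mu(y>0)=0$. This is (2.3), and (2.2) follows from (iii). ∎

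**PROOF OF THEOREM 2.** By Lemmas 2 and 3, $B_f=O(\rho)$ and every limit measure of $f$ satisfies

$$\mu(y>t)+\mu(z>t)=t^{-\beta/2},\qquad t>0.\tag{2.10}$$

Moreover (2.5) is equivalent to $B_f\sim\rho$, that is, to

$$\mu(y+z>t)=t^{-\beta/2},\qquad t>0,\tag{2.11}$$

for every limit measure.

Assume (2.4). The triangle inequality gives $\Phi_{g_i}+\Psi_{g_i}=O(\rho)$ for $i=1,2$. Passing to a further subsequence, we may suppose that $f$, $g_1$ and $g_2$ have limit measures $\mu$, $\mu_1$ and $\mu_2$ along the same sequence. By Lemma 3, $\mu_1(y>0)=\mu_2(z>0)=0$. From the definition of $\nu_T$ we have $\mu\le2\mu_1+2\mu_2$. Thus $\mu$ is concentrated on the axes, and (2.11) follows from (2.10).

Conversely, assume (2.11) and $\beta\ne2$. Define $G$ by $G(0)=0$ and

$$G'(t)=(1+t)^{-1}\ \text{ if }\beta<2,\qquad G'(t)=[t/(1+t)]^{\beta/2}\ \text{ if }\beta>2 .$$

By (2.10) and (2.11),

$$\int G(y+z)d\mu=\int_0^\infty G'(t)t^{-\beta/2}dt=\int[G(y)+G(z)]d\mu<\infty .$$

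Since $G$ is strictly concave or strictly convex, $G(y+z)-G(y)-G(z)$ has constant sign and vanishes only on the axes. Therefore $\mu(yz>0)=0$.

Now let

$$g_1=\tfrac12\sum(a_j+a_{j+1})e_j,\qquad g_2=\tfrac12\sum(a_j-a_{j+1})e_j .$$

Then $f=g_1+g_2$ and $B_{g_i}=O(\rho)$. The integrals in (2.7) determine $\nu$, and they show that passing from $f$ to $g_1$ multiplies $\nu$ by $\cos^2(\theta/2)$. So every limit measure of $g_1$ has the form $z(y+z)^{-1}d\mu$, and gives no mass to $\{y>0\}$. Similarly every limit measure of $g_2$ has the form $y(y+z)^{-1}d\mu$, and gives no mass to $\{z>0\}$. Lemma 3 now yields (2.4). ∎

Here is a density for which (2.4) fails. Use the even series, and let $f(x)=Aw(x)[1+\cos(x^2/2)]$, where $w(x)=(1+x^2)^{-1}$ and $A$ is the normalizing constant. Then $\Psi(T)\sim A^2T^{-3}/2$. Also

$$\int_{-\infty}^\infty w(x)e^{ix^2/2-iux}dx=(2\pi i)^{1/2}e^{-iu^2/2}[w(u)+r(u)],$$

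where $r$ has Fourier transform $\pi e^{-|\xi|}(e^{-i\xi^2/2}-1)$, so that $u^2r(u)$ is square integrable. Hence $\Phi(T)\sim A^2T^{-3}/6$, and Theorem 2 applies with $\beta=3$.

Let $\phi_T(x)=\chi(x/T)\cos(x^2/2)$, where $\chi\ge0$ is smooth, nonzero and supported in $[2,3]$. Then $\langle f,\phi_T\rangle$ is of exact order $T^{-1}$, and $\|\phi_T\|=O(T^{1/2})$. Repeated integration by parts shows that $H\phi_T$ is smaller than any power of $T^{-1}$, uniformly on $(0,T)$. Under (2.4), both $\langle g_1,\phi_T\rangle$ and $\langle g_2,\phi_T\rangle=\langle Hg_2,H\phi_T\rangle$ would be $o(T^{-1})$, a contradiction. So (2.4) is false, and by Theorem 2 so is (2.5).

**PROOF OF THEOREM 3.** The $(k+1)$th derivative of $f^*$ is a finite signed measure $\sigma$, whose atoms are the jumps in question. With $\hat\sigma(u)=\int e^{iux}d\sigma(x)$ we have

$$[Hf(u)]^2=(2\pi)^{-1}u^{-2k-2}|\hat\sigma(u)|^2 .$$

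Wiener's theorem ([13], Chapter VI) states that $T^{-1}\int_0^T|\hat\sigma|^2du$ tends to the sum of the squared atoms, which is $\Delta$. Integrating by parts,

$$\Phi(T)=\Big[\frac{\Delta}{2\pi(2k+1)}+o(1)\Big]T^{-2k-1}.\tag{2.12}$$

Part (i) now follows from Theorem 1(iii).

Since $\mu(y+z>t)\ge\mu(z>t)$, the expansion (1.1) cannot hold with a constant smaller than $K$. Together with (i), this proves (ii).

In case (iii), $\Phi+\Psi$ is asymptotic to a sum $\rho$ of two regularly varying functions of negative index, and $\rho$ is again such a function. It remains to verify (2.4). Let $x_i\ge0$ be the atoms of $\sigma$ in $[0,\infty)$. Put $w_i=\sigma\{x_i\}$, halved if $x_i=0$, and $\varepsilon_i=e^{-x_i}$. Let $\chi$ vanish outside $[0,1]$, be smooth on $[0,\infty)$ and equal $x^k/k!$ for small $x\ge 0$. Define

$$g_1(x)=\sum_iw_i\,\varepsilon_i^k\,\chi((x-x_i)/\varepsilon_i).$$

As $\sum|w_i|<\infty$, the function $g_1$ is in $L^1\cap L^2$, and $\Psi_{g_1}(T)=O(e^{-T})$. The $k$th derivative of its extension has bounded variation, with the same jumps as that of $f^*$. The calculation leading to (2.12), applied to $g_2=f-g_1$, therefore gives $\Phi_{g_2}(T)=o(T^{-2k-1})$. Theorem 2 completes the proof. ∎

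Finally we verify that the hypotheses of Theorem 1 of [8] imply those of Theorem 3(ii). Boundedness and a finite fifth moment give

$$\Psi(T)\le(\sup f)\Pr(X_1>T)=o(T^{-5}).$$

So it is enough to show that $f^{(k+1)}$ is integrable. With $D=d/dx$, Hall's conditions imply the integrability of $f'$, $(D-2x)f'$ and $(D-x)^3f$ for $k=0$, $1$ and $2$, respectively. The first case is immediate.

If $v$ has polynomial growth, $b>0$ and $w=(D-bx)v$ is integrable, then $v(x)=-\int_x^\infty e^{b(x^2-t^2)/2}w(t)dt$. Hence for $a\ge0$,

$$\int_0^\infty(1+x)^{a+1}|v|dx\le C\int_0^\infty(1+x)^a|w|dx .$$

For $k=1$ this shows that $xf'$, and so $f''$, is integrable. For $k=2$ it shows that $(1+x)^{3-j}(D-x)^jf$ is integrable for $0\le j\le3$. Since $f'''$ is a sum of the functions $(D-x)^jf$ multiplied by polynomials of degree $3-j$, it too is integrable.

## 3. The Laguerre estimators

For $\alpha>-1$ the Laguerre series estimator is

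$$n^{-1}\sum_{j=0}^m\sum_{i=1}^nl_j(X_i)l_j(x),$$

and $M(n,m)$ now denotes its mean integrated square error. Under strong moment conditions, Hall ([8], Theorem 3) found its asymptotic variance and bounded its integrated squared bias by $O(m^{-1})$. To obtain exact expansions we redefine the tail integrals. For $g\in L^2$ put

$$F_g(v)=\frac12\int_0^\infty J_\alpha((vx)^{1/2})g(x)dx,\qquad\Phi_g(T)=\int_{T^2}^\infty F_g(v)^2dv,\qquad\Psi_g(T)=\int_{T^2}^\infty g(x)^2dx,$$

the transform being taken in the $L^2$ sense.

**THEOREM 4.** *Let $f$ be a square integrable density with $\mathrm E(X_1^{\min(\alpha,-1/2)})<\infty$.*

(i) *Theorems 1 and 2 hold for the Laguerre estimator with these definitions, provided that $\lambda^{-1-\beta}$ is replaced by $\lambda^{-1-\beta/2}$, and the variance constant $2/\pi$ by $\pi^{-1}\mathrm E(X^{-1/2})$, where $X$ has the density being estimated.*

(ii) *Suppose also that $f$ is locally absolutely continuous, $f'$ is bounded near the origin, and $\int_0^\infty xf'(x)^2dx<\infty$. Then*

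$$M(n,m)=(n\pi)^{-1}m^{1/2}\mathrm E(X_1^{-1/2})+\tfrac14\alpha^2f(0+)^2m^{-1}+o(n^{-1}m^{1/2}+m^{-1})$$

*as $m$ and $n\to\infty$ if and only if $\int_x^\infty f(t)^2dt=o(x^{-1})$.*

In (ii) the negative moment condition is automatic, since $f$ is bounded near the origin. The coefficient of $m^{-1}$ vanishes when $\alpha=0$, in agreement with the faster rates known for that basis [4].

**PROOF OF THEOREM 4.** The map $Wg(x)=(2x)^{1/2}g(x^2)$ is unitary. It takes $l_j$ to $e_j$, and $HWg=WF_g$. Therefore the integrated squared bias is $B_{Wf}(N_m^{1/2})$, and the present $\Phi_g$ and $\Psi_g$ are those of Section 2 for the function $Wg$. Furthermore $W$ converts dilation by $\lambda$ into dilation by $\lambda^{1/2}$.

The arguments of Section 2 concerning the bias apply to every $\alpha>-1$ and every real function in $L^2$. The variance is given by the second part of Lemma 1. This proves (i).

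For (ii), consider first the density $f_0(x)=\frac12e^{-x/2}$. As computed in Section 3 of [8], its $j$th Laguerre coefficient for $j\ge1$ is

$$\tfrac14\alpha\,\kappa_j^{-1/2}\Gamma(j+\alpha/2)/j!=[\alpha/4+o(1)]j^{-1}.$$

Its integrated squared bias is thus $[\alpha^2/16+o(1)]m^{-1}$. Since $\Psi_{f_0}$ is exponentially small, part (i) gives $\Phi_{f_0}(T)=[\alpha^2/4+o(1)]T^{-2}$.

Now let $w=f-2f(0+)f_0$. Our hypotheses imply that $\int_0^\infty(xw'^2+x^{-1}w^2+w^2)dx<\infty$. By truncation and smoothing, $w$ is a limit, in the norm defined by this integral, of smooth functions $g$ with compact support in $(0,\infty)$. For such $g$, Bessel's equation and Parseval's equality give

$$\int_0^\infty vF_g(v)^2dv=\int_0^\infty(4xg'^2+\alpha^2x^{-1}g^2)dx .$$

By Fatou's lemma $\int vF_w^2dv<\infty$, and so $\Phi_w(T)=o(T^{-2})$. The triangle inequality now yields

$$\Phi(T)=[\alpha^2f(0+)^2+o(1)]T^{-2}.$$

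Part (ii) follows from the Laguerre form of Theorem 1(iii), with $\rho(T)=T^{-2}$. ∎
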